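# Approximating Regret-Minimizing Menus of Contracts: Easy Without Randomization, PSPACE-Complete With It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contract design when the principal knows only a set containing the agent's action costs and minimizes worst-case additive regret. This model is due to Bernasconi, Castiglioni, and Marchesi (2024). Their algorithms discretize the uncertainty set, and on norm balls they take time at least exponential in the number of actions. We determine the complexity of the problem for both kinds of menus, when the uncertainty set is given as a finite union of rational polytopes.

For *menus of deterministic contracts*, we minimize the regret up to an additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. Exact minimization is NP-hard, already for finite uncertainty sets.

For *menus of randomized contracts*, approximating the minimum regret up to an inverse-polynomial additive error is PSPACE-complete, even when the uncertainty set is an $L_\infty$ ball. On such balls the two classes exchange the roles they have in Bayesian contract design with finitely many types, where randomized menus are easy and deterministic menus are hard.

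## 1 Introduction

In a *hidden-action principal-agent problem*, an agent takes a costly action and the principal sees only its random outcome. The principal steers the agent through a *contract*, which attaches a payment to each outcome. If the agent has private information, the principal can also offer a *menu* of contracts, or of lotteries over contracts, and let the agent choose.

With a prior over finitely many agent types, the computational picture is known. Near-optimal menus of randomized contracts can be found in polynomial time. Menus of deterministic contracts admit no additive fully polynomial-time approximation scheme (FPTAS) unless P = NP [7].

Bernasconi, Castiglioni, and Marchesi [4] dispense with the prior. In their *principal-agent problem under uncertainty* (PAPU), the principal knows a set $\mathcal C$ of possible cost vectors, such as a confidence region. The principal minimizes the largest loss relative to knowing the costs. They show that the worst-case regret is of order $\sqrt\delta$ when $\mathcal C$ has diameter $\delta$.

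To solve a given instance, they replace $\mathcal C$ with a finite cover. For a ball and $n$ actions, this takes time exponential in $n$ for randomized menus and doubly exponential in $n$ for deterministic ones. The basic question therefore remains: *can a principal who has an interval estimate of each cost efficiently find a near-optimal menu?*

### 1.1 Contributions

The answer depends on whether the menu randomizes. The table concerns additive error $\epsilon$.

| Menu | Uncertainty set | Bound in [4] | This paper |
|---|---|---|---|
| Deterministic | Finite | Exponential in $\lvert\mathcal C\rvert$ | FPTAS; NP-hard for $\epsilon=0$ |
| Deterministic | $L_\infty$ ball | Doubly exponential in $n$ | FPTAS |
| Randomized | Finite | Polynomial | — |
| Randomized | $L_\infty$ ball | Exponential in $n$ | PSPACE-complete ($1/\epsilon$ in unary) |

#### 1.1.1 Part One: Menus of Deterministic Contracts

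**Theorem (Informal).** *If $\mathcal C$ is a finite union of rational polytopes, regret minimization over menus of deterministic contracts admits an additive FPTAS. Exact minimization is NP-hard.*

The algorithm uses no cover. It starts from generous payments, finds the type with the largest loss, and slightly lowers the payment allowed for that type's action. One of the first $O(n/\epsilon^2)$ menus it visits is near-optimal. It also handles finitely many possible outcome matrices, which includes the type spaces for which the Bayesian problem is hard.

#### 1.1.2 Part Two: Menus of Randomized Contracts

**Theorem (Informal).** *For the same uncertainty sets, approximating the minimum regret of menus of randomized contracts up to an inverse-polynomial additive error is PSPACE-complete. Hardness holds for $L_\infty$ balls.*

The hard instances have one agent, one period, explicitly listed actions and outcomes, and one interval for each cost. The alternation typical of PSPACE comes from chains of incentive constraints, which we use to simulate an interactive proof. As a consequence, unless PSPACE equals the polynomial hierarchy PH, near-optimal randomized menus cannot always be described by polynomial-size circuits.

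### 1.2 Related Works

**Works on Bayesian Contract Design.** Guruganesh et al. [13] and Castiglioni et al. [7] prove hardness for deterministic menus, and the latter give the algorithm for randomized ones. Bernasconi et al. [3] give an additive approximation scheme for single-dimensional types. That randomization can turn a hard design problem into a linear program goes back to Conitzer and Sandholm [10].

**Works on Robust Design.** Carroll [6] shows that linear contracts are max-min optimal when the action set is unknown. Bergemann and Schlag [2] solve minimax-regret pricing of one good, and our hard instances are perturbations of their problem. Koçyiğit et al. [15] obtain a closed form for an additive buyer with values in a box. Our second result indicates that no efficiently computable counterpart exists for contracts. Babaioff et al. [1] prove NP-hardness of correlation-robust unit-demand pricing.

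**Related Results in Different Settings.** Exact Bayesian mechanism design is intractable for product priors [9, 11], whereas our instances involve no prior. Among the ideas we borrow are profit sharing as a remedy for approximate incentives [4, 12, 16], propagation for max-closed constraints [5, 14], mean-preserving spreads as certificates in screening [18], and games against nature [17].

## 2 Preliminaries

### 2.1 The Model

A PAPU instance consists of:

- a set $A$ of $n$ actions and a set $\Omega$ of $m$ outcomes;
- rewards $r\in[0,1]^m$;
- a stochastic matrix $F$, whose row $F_a$ is the outcome distribution of action $a$;
- a set $\mathcal C\subseteq[0,1]^n$ of cost vectors, also called *types*.

One action, denoted $0$, has zero cost for every type. We write $R=Fr$ and $x^+=\max\{x,0\}$.

A contract is a vector $p\in\mathbb R^m_+$, and $Fp$ is its *payment vector*. Action $a$ gives the agent $F_ap-c_a$ and the principal $R_a-F_ap$. A randomized contract is a finitely supported distribution over contracts, and the agent sees its realization before acting. A menu is a finite set of deterministic contracts (class $\mathcal M$) or of randomized contracts (class $\mathcal M^{\mathrm R}$).

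A *plan* $\sigma$ selects a menu element and a possibly random action for each contract in its support. Let $x(\sigma)$ be the resulting distribution over actions and $V(\sigma)$ the principal's expected utility. Type $c$ then obtains

$$x(\sigma)\cdot(R-c)-V(\sigma).\tag{1}$$

A plan is *$\eta$-optimal* for $c$ if it maximizes (1) up to $\eta$. The agent follows an optimal plan and breaks ties in favor of the principal. We denote the principal's resulting utility under menu $\Gamma$ by $U(\Gamma,c)$.

### 2.2 The Regret-Minimization Problem

Let $\mathrm{OPT}(c)\in[0,1]$ be the utility of the best contract against the known type $c$. Define

$$\mathcal R(\Gamma)=\sup_{c\in\mathcal C}\{\mathrm{OPT}(c)-U(\Gamma,c)\},\qquad \mathcal R^\star(\mathcal X)=\inf_{\Gamma\in\mathcal X}\mathcal R(\Gamma).$$

All inputs are rational. An instance is *polyhedral* if $\mathcal C$ is the union of a list of polytopes, each given by linear inequalities, possibly with auxiliary variables. This includes finite sets, segments, and $L_1$ and $L_\infty$ balls. Balls are taken within $\{c\in[0,1]^n:c_0=0\}$.

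For $\alpha\in(0,1)$, let $\Gamma^\alpha$ be obtained from $\Gamma$ by replacing each contract $p$ with $p+\alpha(r-p)$. Plans for the two menus correspond naturally. We use the following form of the linearization argument of [4, 12].

**Lemma 2.1.**

1. *Let $\sigma$ be $\eta$-optimal for $c$ in $\Gamma$, and let $\sigma'$ be $\eta'$-optimal for $c$ in $\Gamma^\alpha$. In $\Gamma^\alpha$, plan $\sigma'$ gives the principal at least $V(\sigma)-\alpha-(\eta+\eta')/\alpha$, where $V$ refers to $\Gamma$.*
2. *$|\mathrm{OPT}(c)-\mathrm{OPT}(c')|\le2\sqrt{2\|c-c'\|_\infty}$ for all $c,c'$.*
3. *Let $0<\eta<1/2$, and let $\mathcal C'\subseteq\mathcal C$ be an $\eta$-cover of $\mathcal C$ in the $L_\infty$ norm. If $\Gamma$ has regret at most $\rho$ on $\mathcal C'$, then $\Gamma^{\sqrt{2\eta}}$ has regret at most $\rho+4\sqrt{2\eta}$ on $\mathcal C$.*

All proofs are in the Appendix.

## 3 Computing Menus of Deterministic Contracts

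### 3.1 Lowering Payments Is Enough

A menu $\Pi\in\mathcal M$ matters only through the numbers $P_a(\Pi)=\max_{p\in\Pi}F_ap$. Type $c$ plays an action maximizing $P_a(\Pi)-c_a$, and the principal receives $R_a-P_a(\Pi)$.

If two menus have regret at most $\rho$, then so does their union, since each type's favorite option is its favorite in one of the two. Bayesian objectives lack this property. It suggests searching for the most generous good menu, starting from above.

> **Algorithm 1.** Input: a polyhedral instance and $\epsilon\in(0,1]$.
>
> 1. Set $\eta=\epsilon^2/9$ and $q=(3,\dots,3)\in\mathbb R^n$.
> 2. While $q\ge0$:
>    - (a) For each $a$, find $p^a$ maximizing $F_ap$ subject to $p\ge0$ and $Fp\le q$. Let $P_a=F_ap^a$.
>    - (b) Maximize $\mathrm{OPT}(c)-(R_a-P_a)$ over $c\in\mathcal C$ and $a\in\arg\max_b(P_b-c_b)$. Let $(c,a)$ be a maximizer and $\hat\rho$ the maximum.
>    - (c) Record the menu $\{p^b:b\in A\}$ with its value $\hat\rho$, and decrease $q_a$ by $\eta$.
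> 3. Return the recorded menu with the smallest value.

**Theorem 3.1.** *On every polyhedral instance, Algorithm 1 returns a menu of at most $n$ deterministic contracts with regret at most $\mathcal R^\star(\mathcal M)+\epsilon$. It performs at most $27n/\epsilon^2+1$ iterations and runs in time polynomial in the input size and $1/\epsilon$. The returned menu has this guarantee however the agent breaks ties.*

**Corollary 3.2.** *An additive FPTAS for $\mathcal M$ also exists in each of the following cases.*

1. *$\mathcal C$ is an $L_p$ ball, for a fixed integer $p\ge1$.*
2. *The agent's outcome matrix is an unknown member of a given list $F^1,\dots,F^k$, and each $F^i$ has its own polyhedral set of costs. Here $\mathrm{OPT}$ knows both the matrix and the costs.*

### 3.2 Can the Regret Be Minimized Exactly?

The approximation in Theorem 3.1 is necessary unless P = NP.

**Theorem 3.3.** *Deciding whether $\mathcal R^\star(\mathcal M)\le\rho$ is NP-hard, even if $\mathcal C$ is finite and every outcome but one reveals the agent's action.*

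The reduction stores a truth assignment in the low-order digits of one payment. It needs exponential precision, so it is consistent with the FPTAS.

## 4 The Complexity of Menus of Randomized Contracts

A good randomized menu might be very large, so we ask only for its value.

**Definition 4.1 (Gap-Regret).** The input is a polyhedral instance, a threshold $\rho\in[0,1]$, and an accuracy $\epsilon$ such that $1/\epsilon$ is an integer written in unary. The task is to distinguish $\mathcal R^\star(\mathcal M^{\mathrm R})\le\rho$ from $\mathcal R^\star(\mathcal M^{\mathrm R})>\rho+\epsilon$.

**Theorem 4.2.** *Gap-Regret is PSPACE-complete. It remains PSPACE-hard when $\mathcal C$ is an $L_\infty$ ball.*

### 4.1 Why Are Intervals Hard?

The reduction passes through a problem about martingales. Given a finite set $J$, a *test* is a set $S\subseteq J\times\{-1,0,1\}$ with $1\le|S|\le6$. For a list of tests $S_1,\dots,S_K$, put

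$$f_k(z)=\min_{(j,b)\in S_k}(z_j-b)^+,\qquad z\in\mathbb R^J.$$

We consider $\mathbb R^J$-valued martingales $Z_0=0,Z_1,\dots,Z_K$ on finite probability spaces. The *penalty* of such a martingale is $\sum_k\mathbb E f_k(Z_k)$.

**Lemma 4.3.** *Given $K\ge|J|$ tests, it is PSPACE-hard to distinguish the following cases.*

- *(a) Some martingale with values in $\{z\in\{-1,0,1\}^J:\sum_jz_j=0\}$ has zero penalty.*
- *(b) Every martingale has penalty at least $1/(20K)$.*

**Proposition 4.4.** *From such a list, with $K$ sufficiently large, one can build in polynomial time an unnormalized instance whose rewards and costs are $O(K^2)$ and whose uncertainty set is an $L_\infty$ ball. For a number $\rho_1$ computable to precision $K^{-22}$ in polynomial time,*

$$\mathcal R^\star(\mathcal M^{\mathrm R})\ge\rho_1-O(K^{-22})\ \text{ in case (a)},\qquad \mathcal R^\star(\mathcal M^{\mathrm R})\le\rho_1-\Omega(K^{-21})\ \text{ in case (b)}.$$

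Dividing rewards and costs by a common factor $O(K^2)$ leaves a gap of $\Omega(K^{-23})$. Since PSPACE is closed under complement, this proves the hardness in Theorem 4.2.

The idea is to view the agent's utility as a convex function of the welfare vector $v=R-c$. A regret bound forces this function to grow along rays. By convexity, replacing a type with a mean-preserving spread cannot lower its expected value. Alternating these two steps turns martingales into lower bounds on the regret. Position along the ray acts as a clock, and we design $F$ so that the rent paid by an informed principal at time $k$ encodes test $k$.

### 4.2 Polynomial Space Is Enough

For the upper bound, consider a game in which Nature repeatedly names a type. The principal must answer with a randomized contract that has loss at most about $\rho$ against that type. The type must also like it almost as much as the previous answer.

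A menu with regret $\rho$ lets the principal continue forever. Conversely, surviving $O(1/\epsilon^2)$ rounds is enough to build a menu with regret $\rho+\epsilon$, by averaging over the rounds.

**Proposition 4.5.** *Gap-Regret is in PSPACE. For every fixed $\epsilon$, it is in PH.*

Thus PSPACE-hardness cannot hold at constant accuracy unless PSPACE = PH. Whether balls admit a polynomial-time algorithm for each fixed $\epsilon$ remains open.

Say that a Boolean circuit *describes* a menu if its outputs, over all inputs, encode the elements of the menu.

**Corollary 4.6.** *Unless PSPACE = PH, there is no polynomial $Q$ such that every $L_\infty$-ball instance $I$ and every $\epsilon$ admit a menu with regret at most $\mathcal R^\star(\mathcal M^{\mathrm R})+\epsilon$ described by a circuit of size $Q(|I|,1/\epsilon)$.*

# Appendix

Appendices A and B contain the proofs for Sections 2 and 3. Appendices C and D contain those for Sections 4.1 and 4.2.

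## A Proofs Omitted from Section 2

**Proof of Lemma 2.1.** Let $u(\sigma)$ be the agent's utility in $\Gamma$. In $\Gamma^\alpha$, the same plan gives the agent $u(\sigma)+\alpha V(\sigma)$ and the principal $(1-\alpha)V(\sigma)$. Adding

$$u(\sigma)\ge u(\sigma')-\eta\quad\text{and}\quad u(\sigma')+\alpha V(\sigma')\ge u(\sigma)+\alpha V(\sigma)-\eta'$$

gives $V(\sigma')\ge V(\sigma)-(\eta+\eta')/\alpha$. Multiplying by $1-\alpha$ and using $V(\sigma)\le1$ proves part 1.

If $\|c-c'\|_\infty\le\eta$, then by (1) an optimal plan for $c$ is $2\eta$-optimal for $c'$. For $0<\eta<1/2$, part 1 with $\alpha=\sqrt{2\eta}$ yields

$$U(\Gamma^\alpha,c')\ge U(\Gamma,c)-2\sqrt{2\eta}.$$

Applied to an optimal contract, this proves part 2, which is trivial at distances of $1/2$ or more. Combined with part 2, it proves part 3. ∎

## B Proofs Omitted from Section 3

**Proof of Theorem 3.1.**

*Running time.* Every iteration starts with $\sum_aq_a\ge0$ and lowers this sum by $\eta$. Hence there are at most $3n/\eta+1$ iterations.

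Step (a) consists of $n$ linear programs. For step (b), take each polytope $Q$ of $\mathcal C$ and each pair of actions $a,b$. Maximize $F_b(r-p)-(R_a-P_a)$ over $c\in Q$ and $p\ge0$, subject to

$$P_a-c_a\ge P_{a'}-c_{a'},\qquad F_bp-c_b\ge F_{a'}p-c_{a'}\qquad\text{for all }a'\in A.$$

This program is linear in $(c,p)$, and the largest of the optimal values is $\hat\rho$. Since $q\in(3+\eta\mathbb Z)^n$, all numbers have polynomial length.

*Correctness.* The recorded menu $\Pi$ has $P(\Pi)=P$. Its regret is therefore at most $\hat\rho$ under any tie-breaking rule.

The zero contract has regret at most $1$. So it suffices to fix any $\Pi^\circ\in\mathcal M$ with regret $\rho\le1$ and show that some iteration has $\hat\rho\le\rho+\epsilon$.

Under $\Pi^\circ$, the action $a$ of any type $c$ satisfies $R_a-P_a(\Pi^\circ)\ge-1$. Thus $P_a(\Pi^\circ)\le2$, and $P_b(\Pi^\circ)\le P_a(\Pi^\circ)-c_a+c_b\le3$ for every $b$. Put $\alpha=\epsilon/3$, $\Pi^*=(\Pi^\circ)^\alpha$, and $P^*=P(\Pi^*)\in[0,3]^n$.

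Suppose that every iteration has $\hat\rho>\rho+\epsilon$. We claim that $P^*\le q$ throughout. This holds initially. If it holds at the start of an iteration, every contract of $\Pi^*$ is feasible in step (a), so $P^*\le P\le q$.

Let $(c,a)$ be the pair found in step (b). If $P^*_a\ge P_a-\eta$, then for every $b$,

$$P^*_a-c_a\ge P_a-c_a-\eta\ge P_b-c_b-\eta\ge P^*_b-c_b-\eta.$$

So playing $a$ under its best contract in $\Pi^*$ is $\eta$-optimal for $c$. Lemma 2.1(1) gives

$$R_a-P^*_a\ge\mathrm{OPT}(c)-\rho-\alpha-\eta/\alpha.$$

Hence $\hat\rho\le\rho+\alpha+\eta/\alpha+\eta\le\rho+\epsilon$, contrary to our supposition. Therefore $P^*_a<P_a-\eta\le q_a-\eta$, and the update preserves the claim.

Since $P^*\ge0$, the loop never ends. This is a contradiction. ∎

**Proof of Corollary 3.2.** For part 1, write the ball as $\sum_a|c_a-c^\circ_a|^p\le D^p$. Replace $|\cdot|^p$ with its piecewise-linear interpolant on the grid $\delta\mathbb Z$. The interpolant is convex and at least $|\cdot|^p$. With one auxiliary variable per action, it defines a polytope $\mathcal C'\subseteq\mathcal C$ of size polynomial in the input and $1/\delta$. Rounding each $c_a-c_a^\circ$ toward zero shows that $\mathcal C'$ is a $\delta$-cover. Run Algorithm 1 on $\mathcal C'$ with accuracy $\epsilon/2$, and apply Lemma 2.1(3) with $\delta=\epsilon^2/128$.

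For part 2, index $q$ and $P$ by pairs $(i,a)$. In step (a), impose $F^i_ap\le q_{i,a}$ for all pairs. In step (b), also maximize over $i$, comparing only the actions of $F^i$. The bound $P^*\le3$ holds for each $i$ separately, and the rest of the proof is unchanged. ∎

**Proof of Theorem 3.3.** We reduce from 3-SAT on $N$ variables. The first part combines two standard devices, tent maps and dual-rail simulation of negation.

*Part I: A monotone system.* For $t\in[-1/4,1/4]$, define $y_1=t$ and $y_{i+1}=|y_i|-2^{-i-2}$.

Every sign pattern of $(y_1,\dots,y_N)$ occurs for some $t$ with all $|y_i|\ge2^{-N-2}$. Indeed, set $y_{N+1}=0$ and $y_i=\pm(y_{i+1}+2^{-i-2})$ with the desired signs. Backward induction gives $2^{-N-2}\le y_{i+1}+2^{-i-2}\le2^{-i-1}-2^{-N-2}$.

Give the two literals of variable $i$ the values $y_i$ and $-y_i$. Let $E(t)$ be the minimum, over clauses, of the largest value of a literal in the clause. The formula is satisfiable if and only if $E(t)\ge2^{-N-2}$ for some $t$.

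We have $t+y_1=2t$, $t-y_1=0$, and

$$t+y_{i+1}=\max\{t+y_i,t-y_i\}-2^{-i-2},\qquad t-y_{i+1}=\min\{t+y_i,t-y_i\}+2^{-i-2}.$$

Thus $t+E(t)$ is computed from $2t$ and $0$ by a circuit of maxima, minima and added constants. Number its wires $w_1=2t,w_2=0,w_3,\dots,w_{L-1}$ in topological order, with the output last, and let $w_L$ stand for $t$. Consider the following system.

- Each $w_a$ lies in an interval $[l_a,h_a]$. The interval is $\{0\}$ for $a=2$, $[-1/4,1/4]$ for $a=L$, and $[-1,1]$ otherwise.
- $w_1\le2w_L$.
- Each gate's wire is at most the gate's function of its inputs, and $w_L\le w_{L-1}-2^{-N-2}$.

By monotonicity, in any solution each wire is at most its true value at $t=w_L$. Hence $E(w_L)\ge2^{-N-2}$. Conversely, the true values at any $t$ with $E(t)\ge2^{-N-2}$ form a solution. So the system is feasible exactly when the formula is satisfiable.

After splitting minima into separate inequalities, every constraint of the third kind reads

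$$w_b\le\max_{a\in G}w_a+k,\qquad\text{where } G\subseteq\{1,\dots,b-1\}\text{ and } |k|\le1.\tag{2}$$

*Part II: The instance.* There are actions $0,\dots,L$ and outcomes $\omega_0,\dots,\omega_L$. Action $a<L$ yields $\omega_a$. Action $L$ yields $\omega_1$ or $\omega_L$, each with probability $1/2$. The payment vectors, and likewise the vectors $P(\Pi)$, are exactly the $P\ge0$ with $P_1\le2P_L$.

Let $\rho=8L$ and $\ell_a=20L-4a$. Set $R_0=0$, $R_1=\ell_1+60L$, and $R_a=\ell_a+30L$ for $a\ge2$. Since $R_1\le2R_L$, these values come from nonnegative rewards. All rewards and costs, and $\rho$, can be rescaled at the end.

We specify types by $v=R-c$, with unspecified coordinates equal to zero.

- For each $a\ge1$, one type has $v_a=\ell_a-l_a$ and another has $v_a=\ell_a-h_a+\rho$.
- For each constraint (2), one type has $v_a=\ell_a+u$ for $a\in G$ and $v_b=\ell_b+u-k$. Here $u=\rho+\ell_b+2-\max_{a\in G}\ell_a\in[4L,8L]$.

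All costs are nonnegative. Moreover $\mathrm{OPT}(c)=\max_av_a$, because the principal can pay exactly the cost of the best action. If that is action 1, then $v_L=0$, and action $L$ is paid only $c_1/2\le R_L=c_L$.

Given a menu with $P=P(\Pi)$, put $\pi_a=R_a-P_a$, and put $w_a=\ell_a-\pi_a$ for $a\ge1$. Then $P_1\le2P_L$ is equivalent to $w_1\le2w_L$.

Suppose the regret is at most $\rho$. Every type has $\mathrm{OPT}>\rho$ and nonnegative utility, so it plays an action with $v_a\ge\pi_a>0$. The first family of types therefore forces $v_a-\rho\le\pi_a\le v_a$, which gives $w_a\in[l_a,h_a]$. The type for (2) must yield at least $\ell_b+2$, whereas $\pi_b\le\ell_b+1$. So it plays some $a\in G$, and $u+w_a\ge u+w_b-k$. This is (2).

Conversely, given a solution $w$, offer the corresponding payment vector with $P_0=0$. Each type in the first family plays its action, and the loss lies in $[0,\rho]$. The type for (2) has a best response $a\in G$, and $\pi_a\ge\ell_b+3$. Hence the regret is at most $\rho$.

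Finally, $\mathcal R^\star(\mathcal M)$ is attained on every instance [4, Section 3]. So $\mathcal R^\star(\mathcal M)\le\rho$ if and only if the formula is satisfiable. ∎

## C Proofs Omitted from Section 4.1

### C.1 Proof of Lemma 4.3

Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [19]. Pad the protocol so that prover bits and coins alternate. Let the prover finish by sending the gate values of the verifier's circuit, so that acceptance is expressed by a 3-CNF formula.

Write the $i$th coin as $X_i$ and the preceding prover bit as $X_i\oplus X_i'$. We obtain a CNF formula in $X_1,X_1',\dots,X_N,X_N'$ with $M$ clauses of width at most six. In round $i$ of the associated game, the prover declares whether $X_i=X_i'$, and then a fair coin sets $X_i$. The value of the game is the largest probability of satisfying the formula. It is PSPACE-hard to distinguish value $1$ from value at most $1/2$.

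Let $J$ be the set of the $4N$ literals. List the following tests, in order.

1. For each round, first the four tests $\{(j,0)\}$ for its literals. Then, for each of its two variables, with literals $j$ and $\bar j$, the *assignment test* $\{(j,-1),(\bar j,-1)\}$.
2. For each clause, the test $\{(j,-1):j\text{ is in the clause}\}$.
3. For each literal, the test $\{(j,1)\}$.

Thus $K=10N+M$. Repeating a clause makes $K$ as large as needed.

*Value 1 implies (a).* Follow a winning prover. At the first assignment test of each round, move its true literals from $0$ to $-1$ and its false literals from $0$ to $+1$. Flipping the coin reverses all four signs, so this is a martingale. Its coordinates sum to zero, and its penalty is zero.

*Value at most 1/2 implies (b).* Take a martingale with filtration $(\mathcal F_k)$ and penalty $\delta$. Consider a variable with literals $j,\bar j$ whose assignment test occurs at time $k$. Declare true the literal with the smaller coordinate in $Z_k$, breaking ties in a fixed way. Set $\xi=-1$ on that literal and $\xi=+1$ on the other.

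By Jensen's inequality, the assignment test and the two tests of the third kind give

$$\mathbb E\big[(Z_{k,j}-\xi_j)^++(Z_{k,\bar j}-\xi_{\bar j})^+\big]\le\delta.$$

The expectations of the two differences sum to zero. Therefore

$$\mathbb E|Z_{k,j}-\xi_j|\le2\delta.\tag{3}$$

Suppose $j$ belongs to round $i$, and let $k_0=6(i-1)$. The test $\{(j,0)\}$ and Jensen's inequality give $\mathbb E|Z_{k_0,j}|=2\,\mathbb E Z_{k_0,j}^+\le2\delta$. Together with (3), this yields

$$\mathbb E\big|\mathbb E[\xi_j\mid\mathcal F_{k_0}]\big|\le4\delta.$$

Let $\mathrm{val}_i$ be the value of the game after the assignments of the first $i$ rounds. Given $\mathcal F_{k_0}$, it is a $[0,1]$-valued function of the signs $\xi,\xi'$ of $X_i,X_i'$. Write it as $g_0+g_1\xi+g_2\xi'+g_3\xi\xi'$. Then $|g_1|,|g_2|\le1/2$ and $g_0+|g_3|=\mathrm{val}_{i-1}$. Hence $\mathbb E\,\mathrm{val}_i\le\mathbb E\,\mathrm{val}_{i-1}+4\delta$. The formula is thus satisfied with probability at most $1/2+4N\delta$.

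Now take a clause tested at time $k'$ and a literal $j$ in it, assigned at time $k$. The event $B=\{\xi_j=1\}$ is in $\mathcal F_k$. Using (3) and the test $\{(j,1)\}$,

$$\mathbb E[\mathbf 1_B(1-Z_{k',j})^+]=\mathbb E[\mathbf 1_B(1-Z_{k,j})]+\mathbb E[\mathbf 1_B(Z_{k',j}-1)^+]\le3\delta.$$

Also $f_{k'}(z)\ge2-\sum_j(1-z_j)^+$, where the sum is over the literals of the clause. Taking expectations on the event that the clause is violated gives $2\Pr[\text{violated}]\le\delta+18\delta$.

A union bound now gives $1\le1/2+4N\delta+10M\delta$. So $\delta\ge1/(20K)$. ∎

### C.2 Proof of Proposition 4.4

Throughout, $K$ is sufficiently large and all implicit constants are absolute.

#### Part I: Construction

Let $d=|J|$, and set

$$\Delta=K^{-4},\qquad\mu=\frac1{5(K+1)},\qquad\zeta=\frac{\mu\Delta}4,\qquad\theta=K^{-11}.$$

Put $s_0=1$, $s_k=1.9+(k-1)\Delta$ for $1\le k\le K+1$, and $s_{K+2}=2$. For $0\le k\le K+1$, define

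$$\beta_k=1+k\mu\le\tfrac65,\qquad\psi_k(s)=8-s-\mu\sum_{i=1}^k(s-s_i),\qquad\psi=\min_k\psi_k.$$

Since $\psi_k(s)-\psi_{k-1}(s)=\mu(s_k-s)$, we have $\psi=\psi_k$ on $[s_k,s_{k+1}]$. On $[s_k+\Delta/4,s_{k+1}-\Delta/4]$, every other $\psi_{k'}$ is at least $\psi+\zeta$.

*Actions and costs.* The actions are $0$, a dummy action $\diamond$, the elements of $J$, and a set $T$ of *probes*. Each probe $t$ carries a triple $(k,j,\kappa)$.

- For each $1\le k\le K$ and $(j,b)\in S_k$, there is a probe with $\kappa=2-1.9(0.8+0.1b)\in(0,1)$.
- For $k=0$ and for $k=K+1$, there is one probe with $\kappa=0$ and arbitrary $j$.

Set $\alpha_t=\mu\sum_{i=1}^k(8-s_i)-\zeta\kappa\in[0,2]$. Costs vary independently in the ranges below, so $\mathcal C$ is an $L_\infty$ ball.

| Action | $R_a$ | Range of $c_a$ | Range of $v_a=R_a-c_a$ |
|---|---|---|---|
| $0$ | $0$ | $\{0\}$ | $\{0\}$ |
| $\diamond$ | $0$ | $[0,1]$ | $[-1,0]$ |
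| $j\in J$ | $2$ | $[0.2,1.2]$ | $[0.8,1.8]$ |
| $t\in T$ | $8$ | $[6,7]$ | $[1,2]$ |

*Outcomes.* Let $e_a$ denote the unit vectors of $\mathbb R^A$. The columns of $F$ are positive multiples of the vectors $e_a$ for $a\notin T$, of the vector $\mathbf 1_J+10\cdot\mathbf 1_T$, and of the following vectors for each probe $t$:

- (A) $\theta e_0+e_t/\beta_k$;
- (B) $e_i+\frac{12}{d\beta_k}e_t$, for each $i\in J$;
- (C) $e_\diamond+\frac{\alpha_t}{\beta_k}e_t$;
- (D) $e_\diamond+\kappa e_j+\frac{\alpha_t+(12/d+\zeta)\kappa}{\beta_k}e_t$.

To make $F$ stochastic, scale all columns other than (A) and the unit vectors by a common factor $\Theta(K^{-2})$, so that their row sums are at most $1/4$. Scale each column (A), by a factor at most $6/5$, to complete the row of its probe. This adds $O(\theta K)$ to row $0$. Complete the remaining rows with the unit vectors.

The payment vectors form exactly the cone generated by the listed vectors. For $0\le\pi\le4/3$, this cone contains

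$$P^\pi=(8-\pi)\mathbf 1_T+(2-\pi)\mathbf 1_J=\tfrac{8-\pi}{10}(\mathbf 1_J+10\cdot\mathbf 1_T)+\tfrac{12-9\pi}{10}\mathbf 1_J.\tag{4}$$

Taking $\pi=0$ gives rewards $r\ge0$ of size $O(K^2)$ with $Fr=R$.

#### Part II: The Value of OPT

For a type, let $s=\max_{a\in T\cup J}v_a\in[1,2]$ and $y=(v_j)_{j\in J}$. Let $\bar y$ be the average of the coordinates of $y$. Define $\tilde f_0=\tilde f_{K+1}=0$ and

$$\tilde f_k(y)=\min_{(j,b)\in S_k}\big(y_j-1.9(0.8+0.1b)\big)^+\in[0,1]\qquad(1\le k\le K),$$

$$D(s,y)=\psi(s)-24+12\bar y,\qquad G(s,y)=\Big(\min_k\{\psi_k(s)+\zeta\tilde f_k(y)\}-24+12\bar y\Big)^+.$$

Clearly $G\ge D$. The properties of $\psi$ also give

$$G\le D^++\zeta\tilde f_k(y)\quad\text{for }s\in[s_k,s_{k+1}],\tag{5}$$

$$G\ge D+\zeta\tilde f_k(y)\quad\text{for }s\in[s_k+\Delta/4,\,s_{k+1}-\Delta/4].\tag{6}$$

**Lemma C.1.**

1. *Every type has $\mathrm{OPT}(c)\le s$.*
2. *If $s\ge1.85$, then $\mathrm{OPT}(c)\le s-\theta G(s,y)+O(\theta^2)$.*
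3. *If $c_\diamond=1$ and $v_t=s$ for all $t\in T$, then $\mathrm{OPT}(c)\ge s-\theta G(s,y)-O(\theta^2)$.*

*Proof.* A contract that induces $a$ and leaves the agent utility $u\ge0$ earns $v_a-u$. This proves part 1.

Let $\bar c=2-\bar y$. For a probe $t$ with triple $(k,j,\kappa)$, put

$$D_t=\beta_kc_t-12\bar c-\alpha_t-\zeta\min\{c_j,\kappa\}=\psi_k(v_t)-24+12\bar y+\zeta(\kappa-c_j)^+.$$

Each $\psi_k$ is decreasing, so $D_t^+\ge G(s,y)$. If all $v_t$ equal $s$, equality holds for some $t$.

Every payment vector $P$ satisfies

$$\beta_kP_t\le P_0/\theta+\frac{12}d\sum_{i\in J}P_i+\alpha_tP_\diamond+\zeta\min\{P_j,\kappa P_\diamond\}.$$

Indeed, each generator satisfies this inequality, and its right side is homogeneous and superadditive.

If $P$ induces $t$ with agent utility $u$, then $P_t=c_t+u$ and $P_a\le c_a+u$ for all $a$. Substituting gives $D_t\le(1/\theta+15)u$. So $u\ge\theta G-O(\theta^2)$. Actions outside $T$ earn at most $1.8$, which proves part 2.

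For part 3, take $t$ with $D_t^+=G$. Use its vector (D) with weight $\min\{1,c_j/\kappa\}$, or with weight zero if $\kappa=0$. Add multiples of (B) and (C) until $P_i=c_i$ for all $i\in J$ and $P_\diamond=1$. Now $P_t=c_t-D_t/\beta_k$, while action $0$ and the other probes are paid nothing.

If $D_t\le0$, scale $P$ down until $P_t=c_t$. Then $t$ is a best response with zero agent utility. Otherwise add $D_t/(1-\beta_k\theta)$ times (A). Then $t$ is a best response with agent utility $\theta D_t/(1-\beta_k\theta)=\theta G+O(\theta^2)$. ∎

We can now define the threshold. The function $g(s)=\psi(s)+9.6s-24$ is increasing and vanishes at $\hat s=80/43\in(1.85,1.9)$. Let $\lambda_0=\psi(2)/4.8\in(1,1.25]$, and put

$$I_1=\int_{\hat s}^2\frac{g(s)}{s^2}\,ds,\qquad I_2=\int_1^{\lambda_0}\frac{\psi(2)-4.8\lambda}{\lambda^2}\,d\lambda=g(2)-4.8\ln\lambda_0,$$

$$\rho_1=\ln2-\theta I_1-\theta I_2/2.$$

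These are elementary integrals with $O(K)$ pieces, so $\rho_1$ can be computed to the required precision.

#### Part III: Lower Bound in Case (a)

Fix a menu with regret $\rho$, and let $u(v)$ be the agent's optimal utility. By (1), $u$ is convex and piecewise linear. It is nonnegative on all types. The action distribution $x$ of the plan chosen by a type satisfies

$$x\in\partial u(v),\qquad x\cdot v-u(v)\ge\mathrm{OPT}(c)-\rho.\tag{7}$$

Let $(Z_k)$ be the martingale of case (a), and put $Z_{K+1}=Z_K$. Let $v(s,z)$ be the vector with $v_0=0$, $v_\diamond=-1$, $v_t=s$ for all $t\in T$, and $y_j=s(0.8+0.1z_j)$. For $s\in[s_k,s_{k+1}]$, the vector $v(s,Z_k)$ belongs to a type in $\mathcal C$, and it has $D=g(s)$.

*Increasing $s$.* For almost every $s$ in this interval, $s\,\partial_su(v(s,Z_k))=x\cdot v+x_\diamond\ge x\cdot v$. Hence (7), (5) and Lemma C.1(3) give

$$\frac{d}{ds}\,\frac{u(v(s,Z_k))}s\ge\frac{s-\rho-\theta g(s)^+-\theta\zeta\tilde f_k(y)-O(\theta^2)}{s^2}.$$

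For $1\le k\le K$, some $(j,b)\in S_k$ has $Z_{k,j}\le b$, so $\tilde f_k(y)\le K\Delta$. These terms contribute at most $\theta\zeta(K\Delta)^2=O(\theta^2)$ to the integral over $[1,2]$.

By Jensen's inequality, replacing $Z_{k-1}$ with $Z_k$ at $s=s_k$ cannot decrease $\mathbb E u$. Integrating over all the intervals and using $u(v(1,0))\ge0$, we obtain

$$\tfrac12\,\mathbb E\,u(v(2,Z_K))\ge\ln2-\rho/2-\theta I_1-O(\theta^2).\tag{8}$$

*Bounding the final utility.* Fix a realization $z$ of $Z_K$. Starting from $v(2,z)$, multiply the costs of the actions in $J$ by $\lambda\in[1,\lambda_0]$. The new costs $c_j=\lambda(0.4-0.2z_j)$ stay in their range. Let $\chi(\lambda)$ be the agent's utility.

For almost every $\lambda$,

$$x\cdot v\le2-\sum_{j\in J}x_jc_j=2+\lambda\chi'(\lambda).$$

Along this path $G=\psi(2)-4.8\lambda$. So (7) and Lemma C.1(3) give, for a constant $\rho'=\rho+O(\theta^2)$,

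$$\frac d{d\lambda}\,\frac{\chi(\lambda)-\rho'}\lambda\ge-\theta\,\frac{\psi(2)-4.8\lambda}{\lambda^2}.$$

At $\lambda_0$ we have $G=0$ and $x\cdot v\le2$, so $\chi(\lambda_0)\le\rho'$. Integrating gives $u(v(2,z))=\chi(1)\le\rho'+\theta I_2$. Substituting into (8) yields $\rho\ge\rho_1-O(\theta^2)$, as required.

#### Part IV: Upper Bound in Case (b)

We build a menu whose elements have *levels* $\tau\in[1,2]$. When the agent follows the intended plan, an element of level $\tau$ earns the principal $\tau-\rho$. The best such element gives the agent $H_\tau(v)-\tau+\rho$. We first define $H_\tau$ and $\rho$, then show that each type prefers a high enough level, and finally supply the contracts.

*Step 1: Convex envelopes.* Let $w_{K+1}=0$, and let $w_k$ be the convex envelope of $f_k+w_{k+1}$ on $\mathbb R^J$. That is, $w_k(z)$ is the infimum of $\mathbb E(f_k+w_{k+1})(Z)$ over finitely supported $Z$ with mean $z$. These functions have four properties.

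- $w_1(0)$ is the infimum of the penalty over all martingales, so $w_1(0)\ge1/(20K)$.
- $0\le w_k-w_{k+1}\le f_k$, since $w_{k+1}$ is convex and $f_k\ge0$. In particular, $0\le w_k(0)\le K$.
- $w_k$ is $K$-Lipschitz in the $L_\infty$ norm, as one sees by translating $Z$.
- $w_k$ is a maximum of finitely many affine functions. By induction, its epigraph is the closed convex hull of finitely many polyhedra, which is a polyhedron.

Define a convex function $W_\tau$ for each $\tau\in[1,2]$. For $\tau<s_1$, it is one fixed affine minorant of $w_1$ that agrees with $w_1$ at $0$. At $\tau=s_1$ it jumps to $w_1$. For $1\le k\le K$, it moves linearly from $w_k$ to $w_{k+1}$ as $\tau$ crosses the middle third $M_k$ of $[s_k,s_{k+1}]$. Elsewhere it does not change. In particular, $W_\tau=0$ for $\tau\ge s_{K+1}$.

*Step 2: The functions $H_\tau$.* Put $\hat\tau=2-\theta g(2)$ and $\nu(\tau)=\frac1{12}\big(\psi(2)-(2-\tau)/\theta\big)$. On $[\hat\tau,2]$, the function $\nu$ increases from $0.4$ to $0.4\lambda_0$. Define

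$$\phi(\tau;s,\bar y)=\begin{cases}s/\tau&\text{if }1\le\tau<\hat s,\\[2pt] s/\tau-\theta\tau^{-2}\big[s(\psi(\tau)-24)+12\tau\bar y\big]&\text{if }\hat s\le\tau<\hat\tau,\\[2pt] (s-\bar y)/\nu(\tau)&\text{if }\hat\tau\le\tau\le2.\end{cases}$$

Let $h=\theta\zeta\Delta/75=\Theta(K^{-20})$. For a type, let $z_j=10(y_j/s-0.8)\in[-4,2]$, and set

$$H_\tau(v)=s-\int_\tau^2\phi(\tau';s,\bar y)\,d\tau'+h\,s\,W_\tau(z).$$

Define $\rho$ so that $H_1=1-\rho$ at $s=1$ and $y=0.8\cdot\mathbf 1$. Then

$$\rho=\ln\hat\tau-\theta\int_{\hat s}^{\hat\tau}\frac{g(\tau)}{\tau^2}\,d\tau+2.4\,\theta\ln\lambda_0-hw_1(0)=\rho_1-hw_1(0)+O(\theta^2).$$

Hence $\rho\le\rho_1-\Omega(K^{-21})$. It remains to build a menu with regret at most $\rho+O(\theta^2)$.

*Step 3: The agent prefers high levels.*

**Lemma C.2.** *There is an absolute constant $C$ such that, for every type, $H_\tau(v)-\tau$ is nondecreasing in $\tau$ on $[1,\mathrm{OPT}(c)-C\theta^2]$.*

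*Proof.* The only jump is at $s_1$, and it is upward. We show that $\partial_\tau H_\tau\ge1$ at all but finitely many points of the interval. By Lemma C.1(1), $\tau\le s$. This settles the case $\tau<\hat s$.

If $\tau\ge\hat s$, then $s\ge1.85$. Lemma C.1(2) gives, for an absolute constant $C_0$,

$$\tau\le s-\theta G(s,y)-(C-C_0)\theta^2.\tag{9}$$

Suppose $\hat s\le\tau<\hat\tau$. Then $\tau\,\partial_\tau H_\tau=s-\theta(s/\tau)\gamma$, where

$$\gamma=\psi(\tau)-24+\frac{12\tau\bar y}s+\frac{\zeta\tau^2}{25}\sum_{k=1}^K\mathbf 1[\tau\in M_k]\,\big(w_k(z)-w_{k+1}(z)\big).$$

Since $\gamma=O(1)$, the claim holds if $s-\tau\ge C_1\theta$ for a suitable absolute constant $C_1$.

Otherwise $0\le s-\tau<C_1\theta$, and the first three terms of $\gamma$ sum to $D(s,y)+O(\theta)$. If $\tau\in M_k$, then $s$ lies in the interval of (6). In that case $s\ge1.9$, so

$$y_j-1.9(0.8+0.1b)\ge0.1s(z_j-b)\quad\text{for all }(j,b)\in S_k.$$

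Thus $\tilde f_k(y)\ge0.19f_k(z)$, while the last term of $\gamma$ is at most $0.16\,\zeta f_k(z)$.

By (6), or by $G\ge D$ if $\tau$ is in no $M_k$, we get $\gamma\le G+O(\theta)$. Therefore $\tau\,\partial_\tau H_\tau\ge s-\theta G-O(\theta^2)$, with a constant that does not depend on $C$. By (9), this is at least $\tau$ for large $C$.

Finally suppose $\tau\ge\hat\tau$. Since $G\ge D$ and $\psi(s)\ge\psi(2)$, inequality (9) gives

$$2-\theta\psi(2)+12\theta\nu(\tau)=\tau\le s-\theta\psi(2)+12\theta(2-\bar y).$$

So $\nu(\tau)\le2-\bar y-(2-s)/(12\theta)\le s-\bar y$. This means that $\partial_\tau H_\tau\ge1$. ∎

*Step 4: Probabilities.* Write

$$s-\int_\tau^2\phi(\tau';s,\bar y)\,d\tau'=X(\tau)s+Y(\tau)\bar y.$$

The definition of $\phi$ gives the following facts.

- $X(\tau)=1+\ln(\tau/2)+O(\theta)$.
- $Y$ is nonnegative, nonincreasing and $O(\theta)$. Its derivative is $-12\theta/\tau$ on $(\hat s,\hat\tau)$, so $Y(1)-Y(s_1)$ and $Y(s_{K+1})$ are both $\Omega(\theta)$.
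- $\phi(\tau;1,1)$ is at least $1/3$ before $\hat\tau$ and zero afterwards. So $X+Y\le1$ everywhere, and $X+Y\le1-\Omega(1)$ for $\tau\le s_{K+1}$.

On $[-4,2]^J$, the function $W_\tau$ is a maximum of finitely many affine minorants $a_0+a\cdot z$, each tight somewhere in that cube. By Step 1, they satisfy $\|a\|_1\le K$ and $|a_0|\le9K$. When $W_\tau$ is affine, we use only $W_\tau$ itself.

Consequently, $H_\tau$ is a maximum of finitely many linear forms $x_*s+\sum_jx_jy_j$, where

$$x_*=X(\tau)+h\Big(a_0-8\sum_ja_j\Big),\qquad x_j=Y(\tau)/d+10ha_j.$$

Let $x^1$ denote the unique form at $\tau=1$. The terms containing $h$ have total size $O(hK)=o(\theta/d)$. They do not change for $\tau<s_1$, and they vanish for $\tau\ge s_{K+1}$. Hence every form satisfies

$$x_*\ge0.3,\qquad0\le x_j\le x^1_j\ \text{ for all }j,\qquad x_*+\sum_jx_j\le1.\tag{10}$$

*Step 5: Contracts.* For each $\tau\in\{1,1+\theta^2,\dots,2\}$ and each form $x$ of $H_\tau$, define $\pi$ by

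$$x_*\pi+0.8\sum_jx_j=\tau-\rho.$$

Then $\pi=\frac{\tau-\ln2}{1+\ln(\tau/2)}+O(\theta)$. The fraction increases from $1$ to $2-\ln2<1.31$, so $0\le\pi\le4/3$ and (4) applies. At level $1$ we have $\pi=1$, by the choice of $\rho$.

The corresponding menu element draws one of the following payment vectors.

| Payment vector | Probability | Recommended action |
|---|---|---|
| $P^\pi$ | $x_*$ | Any $a\in T\cup J$ with $v_a=s$ |
| $1.2\,e_j$, for $j\in J$ | $x_j$ | $j$ |
| $0$ | The remainder | $0$ |

Following the recommendations gives the principal $\tau-\rho$. It gives the agent

$$x_*(s-\pi)+\sum_jx_j(y_j-0.8)=x_*s+\sum_jx_jy_j-\tau+\rho.$$

The best utility the agent can obtain from this element is $x_*(s-\pi)^++\sum_jx_j(y_j-0.8)$. If this exceeds the recommended utility, then it equals $\sum_jx_j(y_j-0.8)$. By (10) and $s\ge1$, that is at most the recommended utility of the level-1 element.

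So the agent's optimal utility is the maximum of $H_\tau(v)-\tau+\rho$ over the grid, and a recommended plan attains it. By Lemma C.2, some maximizer has $\tau\ge\mathrm{OPT}(c)-(C+1)\theta^2$. Ties favor the principal, so the regret is at most $\rho+(C+1)\theta^2$. This completes the proof of Proposition 4.4. ∎

## D Proofs Omitted from Section 4.2

**Proof of Proposition 4.5.** Let $\eta=\epsilon^2/128$ and $N=1+4/\eta$. Discard outcomes that never occur.

Let $\widehat{\mathcal C}$ be the set of rational points of $\mathcal C$ whose encoding length is at most a suitable polynomial. Each nonempty intersection of one of the polytopes with a grid cube of side $\eta$ contains such a point. Thus $\widehat{\mathcal C}$ is an $\eta$-cover. Membership in it and the value $\mathrm{OPT}(c)$ are computable by linear programming.

An *offer* $o=(x_a,p^a)_{a\in A}$ draws contract $p^a$ with probability $x_a$ and recommends action $a$. With the substitution $z^a=x_ap^a$, define

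$$V(o)=\sum_a(x_aR_a-F_az^a),$$

$$U^{\mathrm{ob}}(o,c)=\sum_a(F_az^a-x_ac_a),\qquad U^{\mathrm{br}}(o,c)=\sum_a\max_b(F_bz^a-x_ac_b).$$

The last two quantities are the agent's utilities from obeying and from best responding. An offer *fits* $c$ if its encoding length is at most a suitable polynomial and $V(o)\ge\mathrm{OPT}(c)-\rho-2\eta$.

In round $i$ of the game, Nature names $c_i\in\widehat{\mathcal C}$. The principal must give an offer $o_i$ that fits $c_i$ and, if $i\ge2$, satisfies

$$U^{\mathrm{ob}}(o_i,c_i)\ge U^{\mathrm{br}}(o_{i-1},c_i)-2\eta.$$

The principal wins by completing $N$ rounds. The winner can be decided in alternating polynomial time, hence in PSPACE [8]. For fixed $\epsilon$, the number of alternations is constant. It remains to show that the winner answers Gap-Regret.

*Part I: If $\mathcal R^\star(\mathcal M^{\mathrm R})\le\rho$, the principal wins.* Take a menu $\Gamma$ with regret at most $\rho+\eta$, and let $u(c)$ be the agent's utility. In the lottery chosen by $c$, average the contracts under which $c$ plays the same action. By convexity of the maximum, the resulting offer $o(c)$ satisfies

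$$V(o(c))=U(\Gamma,c),\qquad U^{\mathrm{ob}}(o(c),c)=u(c),\qquad U^{\mathrm{br}}(o(c),c')\le u(c')\ \text{ for all }c'.$$

Since $U(\Gamma,c)\ge-2$, equation (1) gives $u(c)\le3$. Hence $F_bz^a\le4$ for all $a,b$, so $z^a_\omega\le4/\max_bF_{b,\omega}$.

Round the entries of each $z^a$ down to multiples of $\eta/(2n)$. Replace $x$ with a strictly positive rational distribution of polynomial length within $L_1$ distance $\eta/2$. This defines an offer of polynomial length, and it changes each of $V$, $U^{\mathrm{ob}}$ and $U^{\mathrm{br}}$ by at most $\eta$. Answering every type with its rounded offer wins.

*Part II: If the principal wins, $\mathcal R^\star(\mathcal M^{\mathrm R})\le\rho+\epsilon$.* For $1\le k\le N$ and $c\in\widehat{\mathcal C}$, consider the offers that fit $c$ and after which the principal can complete $k-1$ further rounds. This set is finite and nonempty. Let $o_k(c)$ maximize $U^{\mathrm{ob}}(\cdot,c)$ over it, and let $u_k(c)\in[-1,3]$ be the maximum.

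For $k\ge2$, Nature may name any $c'\in\widehat{\mathcal C}$ after $o_k(c)$. So

$$U^{\mathrm{br}}(o_k(c),c')\le u_{k-1}(c')+2\eta.$$

Let $\Gamma$ contain, for each $c\in\widehat{\mathcal C}$, the uniform mixture of $o_2(c),\dots,o_N(c)$. From any element of $\Gamma$, a type $c'\in\widehat{\mathcal C}$ obtains at most

$$\frac1{N-1}\sum_{k=1}^{N-1}u_k(c')+2\eta.$$

By obeying its own element, it obtains $\frac1{N-1}\sum_{k=2}^Nu_k(c')$. The difference telescopes to at most $4/(N-1)+2\eta=3\eta$. The obedient plan gives the principal at least $\mathrm{OPT}(c')-\rho-2\eta$.

This plan is $5\eta$-optimal for every type within distance $\eta$ of $c'$. Parts 1 and 2 of Lemma 2.1 now give

$$\mathcal R\big(\Gamma^{\sqrt{5\eta}}\big)\le\rho+2\eta+2\sqrt{5\eta}+2\sqrt{2\eta}\le\rho+\epsilon.\qquad∎$$

**Proof of Corollary 4.6.** Suppose that $Q$ exists. Given an $L_\infty$-ball instance $I$ of Gap-Regret, guess a circuit of size $Q(|I|,2/\epsilon)$. Check that all its outputs are randomized contracts. Check also that, for every $c\in\widehat{\mathcal C}$, there is an output that $c$ weakly prefers to every other output and whose loss against $c$ is at most $\rho+\epsilon/2$. This is a $\Sigma_4^p$ computation.

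It accepts if $\mathcal R^\star(\mathcal M^{\mathrm R})\le\rho$. If it accepts, Lemma 2.1(3) gives

$$\mathcal R^\star(\mathcal M^{\mathrm R})\le\rho+\epsilon/2+4\sqrt{2\eta}=\rho+\epsilon.$$

By Theorem 4.2, $\mathrm{PSPACE}\subseteq\Sigma_4^p$. ∎
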